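\documentclass[11pt,a4paper]{article}
\usepackage[top=0.8in,bottom=0.8in,left=1.0in,right=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bde}{\bm{\delta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lm}{\ell_{\rm mid}}
\newcommand{\len}{\ell_{\rm end}}

\title{\bf Posterior robustness of Bayesian ordinal response model in all categories via a reject option}
\author{Claude}
\date{Autonomous unpublished manuscript}

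\begin{document}
\maketitle

\begin{abstract}
In an ordinal regression an observation can become arbitrarily extreme only through its covariates, and a posterior is called robust if it forgets such observations in the limit.
Momozaki and Nakagawa (2023) proposed density-power and $\gamma$-divergence posteriors for this purpose.
We show that these posteriors forget outliers in the middle categories, but not those in the lowest or the highest category.
For a general posterior built from a continuous proper score, robustness holds if and only if the divergence between the point masses at the two end categories is zero.
This excludes every nontrivial score of this kind that ignores the order of the categories, and for a binary response no nontrivial proper score is robust.
For three or more categories we construct a Fisher consistent general posterior, without covariate weights, that is robust for every link function, uniformly over the categories and directions of the outliers.
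Under a mild prior condition, outliers at distance $\omega$ change it by $O(1/\omega)$ in total variation, and this order is optimal.
In large samples it tolerates end-category outliers that far outnumber the clean data.
With bounded clean covariates and suitable fixed tuning constants, it is asymptotically equivalent to the standard posterior of the clean data, so that no efficiency is lost.
\end{abstract}

\noindent{\bf Keywords}: General Bayesian inference; Leverage point; Link function; Ordered category; Posterior robustness; Proper scoring rule

\section{Introduction}
\label{sec:intro}
Disease stages, credit ratings and answers on a Likert scale are all recorded as ordered categories \citep{agresti2010}.
The usual regression for such a response is the ordinal response model, in which a link function connects the cumulative probabilities to a linear predictor \citep{mccullagh1980,albert1993}.
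Since the response takes finitely many values, a gross outlier in this model is an observation with a remote covariate vector, caused for instance by a wrong unit or by a code for a missing value.

On the frequentist side, \citet{croux2013} studied weighted likelihood methods, and \citet{scalera2021} gave conditions on the link for a bounded influence function.
\citet{pyne2022} and \citet{momozaki2022} studied estimators based on the density-power divergence \citep{basu1998}, and the latter also used the $\gamma$-divergence \citep{fujisawa2008}.
\citet{hayashi2025} analyze the same losses for a binary response.
These methods are instances of estimation by proper scoring rules \citep{gneiting2007,dawid2016}.

On the Bayesian side, such losses define general posteriors \citep{bissiri2016,ghosh2016,giummole2019,nakagawa2020}.
Recent work on general posteriors gives bounded posterior influence functions and Bernstein--von Mises theorems \citep{marusic2025,fujisawa2026}.
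The posterior robustness of \citet{desgagne2015} and \citet{gagnon2020} asks for more than a bounded effect: the effect of the outliers must vanish as they move away.
\citet{pia2026} show that it fails for remote covariates in mixed Poisson regression, and they propose a modified sampling model.

The work closest to ours is \citet{momozaki2023}.
Their Theorem 1 states that the standard posterior in the ordinal response model is not robust for any link.
Their Theorems 2--4 state that three posteriors based on the density-power and $\gamma$-divergences are robust for every link and every proper prior.
The proofs use the fact that the model probability of an outlier tends to zero throughout the parameter space.
When the covariates diverge, this is true almost everywhere for a response in a middle category.
For a response in the lowest or the highest category, however, the probability tends to one on a half-space of coefficients, and we show that the conclusion is then false.

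In this article we obtain posterior robustness in all categories, and we determine when it is possible.
We first give a necessary and sufficient condition on the score (Theorem \ref{thm:criterion}), and show that it cannot be met with two categories or by a score that treats the categories symmetrically (Theorem \ref{thm:impossible}).
Our main result, Theorem \ref{thm:main}, gives a Fisher consistent posterior that is robust whenever there are at least three categories.
Its robustness needs only the assumptions of \citet{momozaki2023}, namely an arbitrary link and a proper prior, and it comes with a finite-sample bound.
Theorem \ref{thm:sharp} shows that the bound has the optimal order in the distance of the outliers and the exact exponent in the number of middle-category outliers.
Theorems \ref{thm:many} and \ref{thm:efficient} let the number of outliers grow with the sample size and establish full efficiency.

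The construction combines three classical ideas.
A decision problem induces a proper score \citep{savage1971,grunwald2004}, a decision maker may be allowed to reject \citep{chow1970}, and mixing over a cost parameter gives strict propriety \citep{schervish1989}.
What is new is a payoff for which rejection is optimal near both end categories, and its use for posterior robustness.

Section \ref{sec:model} sets out the model and the difficulty with the end categories.
Section \ref{sec:proposal} defines the proposed posterior.
Sections \ref{sec:robust} and \ref{sec:large} contain the results for fixed and for growing samples, and Section \ref{sec:conclusion} discusses their limits.
All proofs are collected in the Appendix.

\section{General posteriors in the ordinal response model and their problems}
\label{sec:model}
Let $y\in\{1,\ldots,M\}$ be the response, $\bx\in\mathbb{R}^p$ the covariates, and $G$ a distribution function on $\mathbb{R}$, called the link.
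The model is
\begin{equation*}
f(y|\bx;\bth)=G(\delta_y-\bx^\top\bbe)-G(\delta_{y-1}-\bx^\top\bbe),
\end{equation*}
where $\delta_0=-\infty$, $\delta_M=\infty$ and $\bth=(\bbe,\bde)\in\Theta=\mathbb{R}^p\times\{\delta_1<\cdots<\delta_{M-1}\}$.
The vector $\bq(\bx;\bth)=(f(m|\bx;\bth))_{m=1}^M$ lies in the closed probability simplex $\mathcal{S}$, whose vertices are $\be_1,\ldots,\be_M$.
We call $1$ and $M$ the \emph{end categories} and the others the \emph{middle categories}, and we put
\begin{equation*}
\chi(y)=\one\{1<y<M\},\qquad s(\bq)=\sum_{m=1}^M\chi(m)q_m .
\end{equation*}

A \emph{score} is a real function $r(y,\bq)$. Its divergence is
\begin{equation*}
d_r(\bu,\bq)=\sum_{y=1}^M u_y\{r(y,\bu)-r(y,\bq)\}.
\end{equation*}
The score is \emph{proper} if $d_r\ge0$, and \emph{strictly proper} if also $d_r(\bu,\bq)>0$ for $\bu\ne\bq$.
It is \emph{continuous} if every $r(y,\cdot)$ is continuous on the closed simplex, and \emph{trivial} if it does not depend on $\bq$.

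Throughout, the prior has a probability density $\pi$ on $\Theta$.
For data $D=\{(y_i,\bx_i)\}_{i=1}^n$, the general posterior of the score $r$ is
\begin{equation}
\label{eq:post}
\Pi_r(d\bth|D)\propto\pi(\bth)\exp\Big\{\sum_{i=1}^n r(y_i,\bq(\bx_i;\bth))\Big\}\,d\bth .
\end{equation}
Adding a function of $y$ to $r$ changes neither $d_r$ nor $\Pi_r$.
The choice $r(y,\bq)=\log q_y$ gives the standard posterior, which we write as $\Pi(\cdot|D)$.
The density-power and $\gamma$-general posteriors of \citet{momozaki2023} come from the continuous strictly proper scores
\begin{equation*}
r_{DP}(y,\bq)=\frac{q_y^\alpha}{\alpha}-\frac{1}{1+\alpha}\sum_{m=1}^Mq_m^{1+\alpha},\qquad
r_\gamma(y,\bq)=\frac1\gamma\Big(\frac{q_y}{\|\bq\|_{1+\gamma}}\Big)^\gamma\qquad(\alpha,\gamma>0).
\end{equation*}
Their third proposal, the $\gamma$-synthetic posterior, is proportional to $\pi(\bth)\{\sum_i r_\gamma(y_i,\bq(\bx_i;\bth))\}^{n/\gamma}$.

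\begin{exm}
\label{exm:tilt}
Suppose that a unit has $y=1$ and that its first covariate is miscoded as a large number $\omega$.
As $\omega\to\infty$, its probability vector tends to $\be_M$ if $\beta_1>0$ and to $\be_1$ if $\beta_1<0$.
Its density-power score tends to $-1/(1+\alpha)$ in the first case and to $1/\alpha-1/(1+\alpha)$ in the second.
The unit therefore multiplies the posterior odds of $\beta_1<0$ by $e^{1/\alpha}$ in the limit.
Take $\alpha=0.3$, and suppose that the other data give this event probability $1/2$.
One such unit raises the probability to $0.966$ and two raise it to $0.999$, whatever the sample size.
The effect of a few such units is small when the other data firmly determine the sign of $\beta_1$, but it is large when the sign is in question.
\end{exm}

\begin{rem}
The class \eqref{eq:post} with $r$ proper is natural for two reasons.
Let $G$ be continuous and strictly increasing.
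First, suppose that a loss for one observation is unchanged by affine transformations of $\bx$, with the matching change of $\bth$.
For $\bbe\ne\bm0$ we can move $\bx$ to $\bm0$ and $\bbe$ to a fixed unit vector.
So the loss depends only on $y$ and $(\delta_m-\bx^\top\bbe)_m$, that is, on $y$ and $\bq(\bx;\bth)$.
Second, $\bq(\bx;\bth)$ ranges over the whole interior of $\mathcal{S}$.
Hence the true parameter maximizes the expected score for every covariate distribution exactly when $r$ is proper there.
One can of course leave this class and discard units with large $\|\bx\|$, in the spirit of covariate weights \citep{carroll1993,croux2013}.
That requires a center and a scale for the covariates from outside the model.
\end{rem}

\section{Robust Bayesian ordinal response model via a reject option}
\label{sec:proposal}
Example \ref{exm:tilt} suggests that a robust score must take the same values at $\be_1$ and $\be_M$.
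Such a score is not strictly proper on $\mathcal{S}$.
If $M\ge3$ and $G$ is strictly increasing, however, the model produces only vectors with $s(\bq)>0$, and strict propriety is needed only at those.
In this section $M\ge3$.

\subsection{Construction}
Take a \emph{base loss} $L$ such that $-L$ is a continuous strictly proper score and $0<\kappa\le L\le B$.
Put
\begin{equation*}
H(\bq)=\sum_{y=1}^Mq_yL(y,\bq),\qquad \tau(\bq)=\frac{H(\bq)}{s(\bq)}\in(0,\infty].
\end{equation*}
For a tuning constant $c\ge0$ we define the \emph{reject-option score}
\begin{equation}
\label{eq:ro}
r_{RO}(y,\bq)=e^{-(\tau(\bq)-c)_+}\Big[\big(\max\{\tau(\bq),c\}+1\big)\chi(y)-L(y,\bq)\Big],
\end{equation}
with $r_{RO}(y,\bq)=0$ when $s(\bq)=0$.
Its divergence is written $d_{RO}$. Its posterior \eqref{eq:post} is written $\Pi_{RO}$ and called the \emph{reject-option posterior}.

The formula has a simple origin.
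A forecaster who accepts a unit pays $L(y,\bq)$ and receives a reward $C$ if $y$ is a middle category.
A forecaster who rejects it pays and receives nothing.
Under the belief $\bq$, acceptance has positive expected gain exactly when $C>\tau(\bq)$.
The score \eqref{eq:ro} is the resulting gain, averaged over a reward $C$ for which $C-c$ is standard exponential:
\begin{equation}
\label{eq:mixture}
r_{RO}(y,\bq)=\E\big[\{C\chi(y)-L(y,\bq)\}\one\{C>\tau(\bq)\}\big].
\end{equation}

\begin{prop}
\label{prop:score}
The reject-option score has the following properties.
\begin{itemize}
\item[(i)] It is continuous and proper, and $d_{RO}(\bu,\bq)>0$ whenever $s(\bu)>0$ and $\bq\ne\bu$.
\item[(ii)] If $\tau(\bq)\le c$, then $r_{RO}(y,\bq)=-L(y,\bq)+(c+1)\chi(y)$.
\item[(iii)] We have $-B\le r_{RO}(y,\bq)\le(c+1)\chi(y)$ and
\begin{equation*}
|r_{RO}(y,\bq)|\le\min\Big\{Ks(\bq),\;K'\exp\Big(-\frac{\kappa}{2s(\bq)}\Big)\Big\},
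\end{equation*}
where $K=\kappa^{-1}\max\{B(c+1),(c+1)^2+1\}$ and $K'=e^{c/2}\max\{B,2(c+1)\}$.
\end{itemize}
\end{prop}
\noindent
Appendix \ref{app:score} contains the proof.

Part (i) gives Fisher consistency for all values of the tuning constants.
By part (ii), a unit with $\tau\le c$ acts on the posterior exactly as it does under the base loss.

\subsection{Case: density-power and $\gamma$-divergences as the base}
If $r_0$ is any continuous strictly proper score, then $L(y,\bq)=\kappa+r_0(y,\be_y)-r_0(y,\bq)$ is a base loss.
For $r_{DP}$ we may take $B=\kappa+1/\alpha$, and for $r_\gamma$ we may take $B=\kappa+1/\gamma$.
Thus \eqref{eq:ro} modifies both general posteriors of \citet{momozaki2023} only where the middle categories are unlikely.

\subsection{Case: log-likelihood as the base}
The logarithm is unbounded, so we continue it linearly below a level $\ep\in(0,1/M)$.
Let $\log_\ep t=\log t$ for $t\ge\ep$, and $\log_\ep t=\log\ep+t/\ep-1$ for $0\le t<\ep$.
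Put
\begin{equation}
\label{eq:logbase}
L_\ep(y,\bq)=\kappa-\log_\ep q_y+\frac{1}{2\ep}\sum_{m=1}^M(\ep-q_m)_+^2 .
\end{equation}
The function $\psi(t)=t\log_\ep t-t-(\ep-t)_+^2/(2\ep)$ has the strictly increasing derivative $\log_\ep t$.
The divergence of $-L_\ep$ equals $\sum_m\{\psi(u_m)-\psi(q_m)-\psi'(q_m)(u_m-q_m)\}$, so $-L_\ep$ is strictly proper.
Hence $L_\ep$ is a base loss, with $B=\kappa+\log(1/\ep)+3/2$.
For this base,
\begin{equation}
\label{eq:exact}
r_{RO}(y,\bq)=\log q_y-\kappa+(c+1)\chi(y)\qquad\text{if }\min_mq_m\ge\ep\text{ and }\tau(\bq)\le c .
\end{equation}
The second condition follows from the first when $c\ge(\kappa+\log M)/\ep$.
The score can therefore be made equal to the log-likelihood, up to a function of $y$, on any prescribed compact part of the interior of $\mathcal{S}$.

\section{Posterior robustness of standard, general and proposed posteriors}
\label{sec:robust}
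We split the indices into a set $\mathcal{K}$ of $k$ clean units and a set $\mathcal{L}$ of $\ell$ outliers, and write $D^*$ for the clean data.
The outliers in the end and middle categories form the sets $\mathcal{L}_{\rm end}$ and $\mathcal{L}_{\rm mid}$, of sizes $\len$ and $\lm$.
With $\|P-Q\|_{\TV}=\sup_F|P(F)-Q(F)|$, let
\begin{equation*}
\TV_r(D)=\|\Pi_r(\cdot|D)-\Pi_r(\cdot|D^*)\|_{\TV}.
\end{equation*}
We call $\Pi_r$ \emph{robust} if, for every $D^*$ and every $\ell$,
\begin{equation*}
\lim_{\omega\to\infty}\ \sup\big\{\TV_r(D):\ y_i\in\{1,\ldots,M\},\ \|\bx_i\|\ge\omega\ \text{ for all }i\in\mathcal{L}\big\}=0 .
\end{equation*}

\citet{momozaki2023} describe an outlier by letting $\delta_{y_i}-\bx_i^\top\bbe$ diverge, and they consider pointwise limits of posterior densities.
That quantity contains the parameter, so we move the data instead.
Our negative results hold already along a single ray $\bx=\omega\bb$, where $\bb$ always denotes a unit vector.
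By Scheff\'e's lemma they also rule out pointwise convergence of the densities.

Some statements use one of the following conditions.
\begin{itemize}
\item[(A1)] $G$ is continuous and strictly increasing on $\mathbb{R}$, and $\pi$ is continuous and positive on $\Theta$.
\item[(A2)] There is a function $\bar\pi$ such that, for every $\bb$, the prior density of $(\bb^\top\bbe,\bde)$ is at most $\bar\pi(\bde)$, and $A=\int(\delta_{M-1}-\delta_1)\bar\pi(\bde)\,d\bde<\infty$.
\end{itemize}
For example, (A2) holds if $\bbe$ has a normal or $t$ prior independent of $\bde$ and the cutpoints have finite prior means.

\subsection{Case: standard posterior}
The next statement makes Theorem 1 of \citet{momozaki2023} explicit.
It is the ordinal counterpart of Theorems 3.8 and 3.9 of \citet{pia2026} and uses the same change of variables. We include it for comparison.

\begin{prop}
\label{prop:standard}
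Assume (A1), let $(y,\omega\bb)$ be the only outlier, and let $\omega\to\infty$.
If $y=1$ or $y=M$, then $\Pi(\cdot|D)$ converges in total variation to $\Pi(\cdot|D^*)$ conditioned on $\bb^\top\bbe<0$ or on $\bb^\top\bbe>0$, respectively.
If $1<y<M$ and (A2) holds, then $\|\Pi(\cdot|D)-\Pi(\cdot|D^*)\|_{\TV}\to1$.
\end{prop}
\noindent
Appendix \ref{app:standard} contains the proof.

\subsection{Case: general posteriors}
For a continuous proper score define
\begin{equation*}
\Delta(r)=d_r(\be_1,\be_M)=r(1,\be_1)-r(1,\be_M),\qquad \mu(r)=\max_y d_r(\be_y,\be_1).
\end{equation*}

\begin{thm}
\label{thm:criterion}
Let $r$ be a continuous proper score, and let $G$ and $\pi$ be arbitrary.
\begin{itemize}
\item[(i)] If $\Delta(r)=0$, then $\Pi_r$ is robust.
\item[(ii)] If the outliers are $\ell$ copies of $(1,\omega\bb)$, then as $\omega\to\infty$ the posterior $\Pi_r(\cdot|D)$ converges in total variation to the distribution proportional to
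\begin{equation*}
\exp\big[\ell\Delta(r)\one\{\bb^\top\bbe<0\}\big]\,\Pi_r(d\bth|D^*).
\end{equation*}
If $p\ge2$, then for every $D^*$ there is a direction $\bb$ for which $\TV_r(D)\to\frac12\tanh\{\ell\Delta(r)/2\}$.
\end{itemize}
In particular, if $\pi>0$ on $\Theta$ or $p\ge2$, then $\Pi_r$ is robust if and only if $\Delta(r)=0$.
\end{thm}

\begin{thm}
\label{thm:impossible}
\begin{itemize}
\item[(i)] Let $r$ be a nontrivial continuous proper score that is invariant under relabeling of the categories. Then $\Delta(r)>0$.
\item[(ii)] Let $M=2$ and assume (A1). Let $r$ be any nontrivial proper score on the interior of $\mathcal{S}$, possibly unbounded or discontinuous. Fix $D^*$ and $\bb$, let $(2,\omega\bb)$ be the only outlier, and suppose that the posteriors are well defined. Then $\liminf_{\omega\to\infty}\TV_r(D)>0$.
\end{itemize}
\end{thm}
\noindent
The proofs are in Appendices \ref{app:criterion} and \ref{app:impossible}.

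Since $\Delta(r_{DP})=1/\alpha$ and $\Delta(r_\gamma)=1/\gamma$, the density-power and $\gamma$-general posteriors are not robust under any positive prior, for any link and any tuning constant.
The same is true of the $\gamma$-synthetic posterior under (A1), as shown at the end of Appendix \ref{app:criterion}.
All three do forget outliers in the middle categories, because $r(y,\be_1)=r(y,\be_M)$ for such $y$.
This is the range in which Theorems 2--4 of \citet{momozaki2023} apply to diverging covariates under a positive prior.
Theorem \ref{thm:impossible}(i) shows that another of the usual bounded divergences would not help. A robust continuous score has to use the order of the categories.

\subsection{Case: reject-option posterior}
Write $\mu=\mu(r_{RO})$, which lies in $(0,c+1]$, and let
\begin{equation*}
\bar s(\bx)=\int s(\bq(\bx;\bth))\,\Pi_{RO}(d\bth|D^*)
\end{equation*}
be the predictive probability of a middle category at $\bx$, given the clean data.

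\begin{thm}
\label{thm:main}
Let $M\ge3$. For every link $G$ and every prior density $\pi$, the reject-option posterior is robust.
Moreover, for all data $D$,
\begin{equation}
\label{eq:bound}
\TV_{RO}(D)\le K\Big\{\sum_{i\in\mathcal{L}_{\rm end}}\bar s(\bx_i)+e^{\mu\lm}\sum_{i\in\mathcal{L}_{\rm mid}}\bar s(\bx_i)\Big\}.
\end{equation}
If (A2) holds and $\|\bx_i\|\ge\omega$ for all $i\in\mathcal{L}$, then
\begin{equation}
\label{eq:rate}
\TV_{RO}(D)\le K\Lambda A\,\frac{\len+\lm e^{\mu\lm}}{\omega},
\end{equation}
where $\Lambda\le e^{(B+c+1)k}$ is the supremum of the density of $\Pi_{RO}(\cdot|D^*)$ with respect to the prior.
\end{thm}

\begin{thm}
\label{thm:sharp}
Assume (A1), and let $r$ be any nontrivial continuous proper score with $\Delta(r)=0$.
Then $\mu(r)>0$, and the maximum defining $\mu(r)$ is attained at a middle category $y$.
For every $D^*$ and $\bb$, the following hold as $\omega\to\infty$.
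\begin{itemize}
\item[(i)] If $(y,\omega\bb)$ is the only outlier, then $\liminf\omega\TV_r(D)>0$.
\item[(ii)] If the outliers are $\ell(\omega)$ copies of $(y,\omega\bb)$ and $\liminf\ell(\omega)/\log\omega>1/\mu(r)$, then $\TV_r(D)\to1$.
\end{itemize}
\end{thm}
\noindent
The proofs are in Appendices \ref{app:main} and \ref{app:sharp}.

Under (A1), Proposition \ref{prop:score} and Theorems \ref{thm:impossible} and \ref{thm:main} show that \emph{a robust and Fisher consistent posterior of the form \eqref{eq:post} exists if and only if $M\ge3$}.
The order $1/\omega$ in \eqref{eq:rate} holds however heavy the tails of the link are, and by Theorem \ref{thm:sharp}(i) no nontrivial continuous proper score has a better one.
The exponent in \eqref{eq:rate} is also exact.
Under (A1) and (A2), the reject-option posterior forgets $o(\omega)$ end-category outliers together with $\lfloor t\log\omega\rfloor$ middle-category outliers if $t<1/\mu$, and it can fail completely if $t>1/\mu$.

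\section{Large-sample properties}
\label{sec:large}
We now let $k\to\infty$ with the tuning constants fixed.
Throughout this section, $M\ge3$ and (A1) holds.
The clean units are independent draws from the model at $\bth_0=(\bbe_0,\bde_0)\in\Theta$, with a common covariate distribution that is not concentrated on an affine hyperplane.
The outliers may depend on $k$ and, measurably, on the clean data.

\subsection{Consistency with many outliers}
For $\rho>0$ let $U_\rho=\{\bth\in\Theta:\|\bth-\bth_0\|<\rho\}$ and $R_\rho=\max_{1\le m<M}|\delta_{0m}|+\rho$, and put
\begin{equation*}
a(\rho)=\inf_{\bth\in\Theta\setminus U_\rho}\E\,d_{RO}\big(\bq(\bm X;\bth_0),\bq(\bm X;\bth)\big),\qquad \bar G(t)=\max\{G(-t),1-G(t)\},
\end{equation*}
where $\bm X$ is a clean covariate vector. We consider outliers that satisfy the following condition.
\begin{itemize}
\item[(O1)] For some $\rho>0$ and some sequence $\omega_k$, we have $|\bx_i^\top\bbe_0|\ge\rho\|\bx_i\|+\omega_k$ for all $i\in\mathcal{L}$, and
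\begin{equation*}
\bar G(\omega_k-R_\rho)\log(2+\ell)\to0,\qquad\limsup_{k\to\infty}\frac{\lm}{k}<\frac{a(\rho)}{\mu}.
\end{equation*}
\end{itemize}

\begin{thm}
\label{thm:many}
For every base loss, every $c\ge0$ and every $\rho>0$, we have $a(\rho)>0$ and, almost surely,
\begin{equation*}
\limsup_{k\to\infty}k^{-1}\log\Pi_{RO}(\Theta\setminus U_\rho|D^*)\le-a(\rho).
\end{equation*}
If the outliers satisfy (O1), then $\TV_{RO}(D)\to0$ almost surely.
\end{thm}
\noindent
Appendix \ref{app:many} contains the proof.

No moment of the covariates is needed.
Condition (O1) allows a positive fraction of middle-category outliers, and it does not bound the ratio $\len/k$.
For the probit link and $\ell$ polynomial in $k$, the choice $\omega_k=(3\log\log k)^{1/2}$ is enough.

The density-power posterior can be inconsistent under (O1).
Let $\bbe_0\ne\bm0$ and $\bb=\bbe_0/\|\bbe_0\|$, and add $2k$ copies of $(1,\omega\bb)$.
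The range of $r_{DP}(y,\cdot)$ has length $1/\alpha$, so the clean data change the odds of $\bb^\top\bbe<0$ by a factor of at least $e^{-k/\alpha}$.
By Theorem \ref{thm:criterion}(ii), the limiting odds as $\omega\to\infty$ are at least $e^{k/\alpha}$ times the prior odds.
If $\omega$ grows fast enough with $k$, the posterior therefore concentrates on a half-space away from $\bbe_0$.
The same argument applies to $r_\gamma$.

\subsection{Full efficiency}
Condition (O1) excludes directions orthogonal to $\bbe_0$, such as that of a miscoded covariate with no effect.
The next theorem also covers these, through the following alternative.
\begin{itemize}
\item[(O2)] $\lm$ is bounded and $\sqrt k\sum_{i\in\mathcal{L}}\|\bx_i\|^{-1}\to0$.
\end{itemize}

\begin{thm}
\label{thm:efficient}
Suppose that $G$ has a continuous positive density and that the clean covariates have compact support $\mathcal{X}$.
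Use the base loss \eqref{eq:logbase}, with $\ep$ and $c$ such that
\begin{equation}
\label{eq:tuning}
\min_mf(m|\bx;\bth_0)>\ep\quad\text{and}\quad\tau(\bq(\bx;\bth_0))<c\qquad\text{for all }\bx\in\mathcal{X}.
\end{equation}
Then the Fisher information $J$ of one clean unit at $\bth_0$ is nonsingular.
If the outliers satisfy (O1) or (O2), then, in probability,
\begin{equation*}
\|\Pi_{RO}(\cdot|D)-\Pi(\cdot|D^*)\|_{\TV}\to0\quad\text{and}\quad\|\Pi_{RO}(\cdot|D)-N(\tilde\bth_k,(kJ)^{-1})\|_{\TV}\to0,
\end{equation*}
where $\tilde\bth_k=\bth_0+(kJ)^{-1}\sum_{i\in\mathcal{K}}\nabla_{\bth}\log f(y_i|\bx_i;\bth_0)$.
\end{thm}
\noindent
Appendix \ref{app:efficient} contains the proof.

Thus the proposed posterior, computed from the contaminated data, agrees in the limit with the standard posterior of an analyst who knows which units are outliers.
It has the efficient center and covariance, and no learning rate has to be calibrated.
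One choice of $(\ep,c)$ satisfies \eqref{eq:tuning} for all $\bth_0$ in a given compact subset of $\Theta$.
If $\bth_0$ lies outside that subset, consistency still holds by Theorem \ref{thm:many}.

\section{Conclusion and remarks}
\label{sec:conclusion}
For continuous proper scores, posterior robustness in the ordinal response model is decided by the single number $d_r(\be_1,\be_M)$.
This number is positive for the density-power and $\gamma$-divergences.
When a middle category exists, a reject option makes it zero and keeps Fisher consistency.
The resulting posterior forgets outliers of all categories at the optimal rate, and it can be fully efficient.

The results have some limits.
A larger $c$ enlarges the region \eqref{eq:exact}, but it also enlarges the constants in \eqref{eq:bound}, so middle-category outliers may have to be much farther away before they are forgotten.
We have not studied the choice of $(\kappa,\ep,c)$ in finite samples, and we report no numerical experiments.
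Full efficiency is proved only for bounded clean covariates under \eqref{eq:tuning}.
In other cases we prove consistency but make no claim about the coverage of credible sets.

\appendix
\section{Appendix: proofs}
We write $\E^*$ for expectation under the posterior in question given $D^*$.

\subsection{Auxiliary lemmas}
\begin{lem}
\label{lem:tv}
Let $P$ be a probability measure, and let $h_1,h_2\ge0$ have integrals $Z_1,Z_2\in(0,\infty)$.
The distributions $h_1dP/Z_1$ and $h_2dP/Z_2$ are at total variation distance at most $\E_P|h_1-h_2|/Z_2$.
\end{lem}
\begin{proof}
Twice the distance is $\E_P|h_1/Z_1-h_2/Z_2|\le(\E_P|h_1-h_2|+|Z_1-Z_2|)/Z_2$, and $|Z_1-Z_2|\le\E_P|h_1-h_2|$.
\end{proof}

\begin{lem}
\label{lem:vertex}
Let $P$ have a density on $\Theta$, and let $F$ be continuous on $\mathcal{S}$.
Put $\be(t)=\be_M$ for $t>0$ and $\be(t)=\be_1$ for $t\le0$.
For every link,
\begin{equation*}
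\lim_{\omega\to\infty}\sup_{\|\bx\|\ge\omega}\E_P\big|F(\bq(\bx;\bth))-F(\be(\bx^\top\bbe))\big|=0 .
\end{equation*}
\end{lem}
\begin{proof}
Let $\|\bth\|\le T$.
If $\bx^\top\bbe\ge2T$, then $f(M|\bx;\bth)\ge1-G(-T)$. If $\bx^\top\bbe\le-2T$, then $f(1|\bx;\bth)\ge G(T)$.
Given $\xi>0$, we can therefore choose $T$ so that the integrand is at most $\xi$ in these two cases and $P(\|\bth\|>T)\le\xi$.
The remaining set $\{\|\bth\|\le T,\ |\bx^\top\bbe|<2T\}$ has Lebesgue measure at most $(4T/\omega)(2T)^{p+M-2}$.
By absolute continuity, its probability tends to zero uniformly in $\bx$.
Since $F$ is bounded, the lemma follows.
\end{proof}

\begin{lem}
\label{lem:slab}
Assume (A1). Let $P$ have a continuous positive density on $\Theta$, and let $O$ be a nonempty relatively open subset of $\mathcal{S}$.
Then $\liminf_{\omega\to\infty}\omega P\{\bq(\omega\bb;\bth)\in O\}>0$ for every $\bb$.
\end{lem}
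\begin{proof}
Choose $\bq^\circ\in O$ with positive entries, and put $\delta_m^\circ=G^{-1}(q_1^\circ+\cdots+q_m^\circ)$ for $m<M$.
By continuity, there is $\rho>0$ such that $\bth\in\Theta$ and $\bq(\omega\bb;\bth)\in O$ whenever $\|\bde-\bde^\circ\|\le\rho$ and $|\bb^\top\bbe|\le\rho/\omega$.
Require also that the component of $\bbe$ orthogonal to $\bb$ has norm at most one.
For $\omega\ge1$ the resulting sets have volume proportional to $1/\omega$. They lie in one compact subset of $\Theta$, on which the density of $P$ has a positive minimum.
\end{proof}

\begin{lem}
\label{lem:structure}
Let $r$ be a continuous proper score with $\Delta(r)=0$.
Then $r(y,\be_1)=r(y,\be_M)$ for all $y$.
If in addition $\mu(r)=0$, then $r$ is trivial.
\end{lem}
\begin{proof}
Propriety at $\be_y$ gives $r(y,\bq)\le r(y,\be_y)$ for all $y$ and $\bq$.
Fix $y\ne1$, and put $\bq_t=(1-t)\be_1+t\be_y$ for $0<t<1$.
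Propriety at $\bq_t$ gives
\begin{equation*}
(1-t)r(1,\bq_t)+t\,r(y,\bq_t)\ge(1-t)r(1,\be_M)+t\,r(y,\be_M).
\end{equation*}
Since $r(1,\bq_t)\le r(1,\be_1)=r(1,\be_M)$, we get $r(y,\bq_t)\ge r(y,\be_M)$.
Letting $t\to0$ yields $r(y,\be_1)\ge r(y,\be_M)$.
For $y=M$ this shows that $d_r(\be_M,\be_1)=0$.
We may thus exchange the roles of $1$ and $M$, which gives the reverse inequalities.

Now subtract $r(y,\be_1)$ from $r(y,\cdot)$.
Then $r(y,\bq)\le r(y,\be_y)\le\mu(r)$, and $\sum_yq_yr(y,\bq)=d_r(\bq,\be_1)\ge0$.
If $\mu(r)=0$, these two facts force $r=0$ in the interior of $\mathcal{S}$, and hence on $\mathcal{S}$.
\end{proof}

We also use the following identity, which holds for every distribution function by Fubini's theorem:
\begin{equation}
\label{eq:fubini}
\int_{\mathbb{R}}\{G(t_2-\eta)-G(t_1-\eta)\}\,d\eta=t_2-t_1\qquad(t_1\le t_2).
\end{equation}

\subsection{Proofs of the results in Sections \ref{sec:proposal} and \ref{sec:robust}}
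\subsubsection{Proof of Proposition \ref{prop:score}}
\label{app:score}
Write $\tau=\tau(\bq)$ and $z=(\tau-c)_+$. Since $C-c$ is standard exponential,
\begin{equation*}
w:=\Pr(C>\tau)=e^{-z},\qquad v:=\E[C\one\{C>\tau\}]=(c+1+z)e^{-z},
\end{equation*}
and both are zero if $\tau=\infty$.
Hence \eqref{eq:ro} and \eqref{eq:mixture} both equal $v\chi(y)-wL(y,\bq)$.
This gives (ii) and the first assertion of (iii).
The map $\tau:\mathcal{S}\to(0,\infty]$ is continuous because $H\ge\kappa$, and $v,w\to0$ as $\tau\to\infty$. So $r_{RO}$ is continuous.

Next, $|r_{RO}|\le\max\{v,Bw\}$ and $\tau\ge\kappa/s(\bq)$.
Markov's inequality gives $w\le(c+1)/\tau$ and $v\le\E C^2/\tau=\{(c+1)^2+1\}/\tau$, which proves the bound with $K$.
Also $w\le e^{-z/2}$, $v\le(c+1)(1+z)e^{-z}\le2(c+1)e^{-z/2}$ and $z\ge\tau-c$, which proves the bound with $K'$.

For (i), fix $\bu\in\mathcal{S}$ and put $W=Cs(\bu)-H(\bu)$. Then $W>0$ if and only if $C>\tau(\bu)$.
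Since $\sum_yu_yL(y,\bq)=H(\bu)+d_{-L}(\bu,\bq)$, formula \eqref{eq:mixture} gives
\begin{equation*}
\sum_yu_yr_{RO}(y,\bq)=\E[W\one\{C>\tau(\bq)\}]-w\,d_{-L}(\bu,\bq).
\end{equation*}
At $\bq=\bu$ the right side is $\E W_+$. Therefore
\begin{equation*}
d_{RO}(\bu,\bq)=\E\big[W_+-W\one\{C>\tau(\bq)\}\big]+w\,d_{-L}(\bu,\bq),
\end{equation*}
and both terms are nonnegative.
Let $s(\bu)>0$ and $\bq\ne\bu$.
If $s(\bq)>0$, the second term is positive.
If $s(\bq)=0$, the first term is $\E W_+$, which is positive because $C$ is unbounded.
\qed

\subsubsection{Proof of Proposition \ref{prop:standard}}
\label{app:standard}
For an end category, $f(y|\omega\bb;\bth)$ is bounded and tends almost everywhere to the indicator of the stated half-space, which has positive probability under $\Pi(\cdot|D^*)$.
Lemma \ref{lem:tv} gives the first claim.

Let $1<y<M$. The likelihood is at most one, so the density of $\Pi(\cdot|D^*)$ is at most $\Lambda_0\pi$ for a constant $\Lambda_0$.
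For $t>0$, (A2) and the substitution $\eta=\omega\bb^\top\bbe$ give
\begin{equation*}
\omega\E^*\big[f(y|\omega\bb;\bth)\one\{|\bb^\top\bbe|>t\}\big]\le\Lambda_0\int\bar\pi(\bde)\int_{|\eta|>\omega t}\{G(\delta_{M-1}-\eta)-G(\delta_1-\eta)\}\,d\eta\,d\bde .
\end{equation*}
The right side tends to zero by \eqref{eq:fubini} and dominated convergence.
Lemma \ref{lem:slab} with $O=\{q_y>1/2\}$ gives $\liminf\omega\E^*f(y|\omega\bb;\bth)>0$.
Hence $\Pi(|\bb^\top\bbe|>t\,|D)\to0$.
The lower limit of the distance is therefore at least $\Pi(|\bb^\top\bbe|>t\,|D^*)$, which tends to one as $t\to0$.
\qed

\subsubsection{Proof of Theorem \ref{thm:criterion}}
\label{app:criterion}
Put $r_i=r(y_i,\bq(\bx_i;\bth))$ and $h=\exp(\sum_{i\in\mathcal{L}}r_i)$, so that $\Pi_r(d\bth|D)\propto h\,\Pi_r(d\bth|D^*)$.
By Lemma \ref{lem:tv},
\begin{equation}
\label{eq:basic}
\TV_r(D)\le\E^*|h-1| .
\end{equation}

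(i) By Lemma \ref{lem:structure} we may assume that $r(y,\be_1)=r(y,\be_M)=0$ for all $y$.
We have $|h-1|\le e^{\ell\sup|r|}\sum_{i\in\mathcal{L}}|r_i|$, and $\E^*|r_i|\to0$ uniformly by Lemma \ref{lem:vertex}.

(ii) Lemma \ref{lem:vertex} with $F=e^{\ell r(1,\cdot)}$ shows that $h$ converges in mean to $\exp[\ell r(1,\be_M)+\ell\Delta(r)\one\{\bb^\top\bbe<0\}]$.
Lemma \ref{lem:tv} gives the stated limit.
Hyperplanes are null sets, so $\bb\mapsto\Pi_r(\bb^\top\bbe<0|D^*)$ is continuous and its values at $\bb$ and $-\bb$ add up to one.
For $p\ge2$ the unit sphere is connected, so this map takes the value $1/2$.
In such a direction the limiting distance is
\begin{equation*}
\frac{e^{\ell\Delta(r)}}{1+e^{\ell\Delta(r)}}-\frac12=\frac12\tanh\frac{\ell\Delta(r)}{2}.
\end{equation*}
If $\pi>0$, both half-spaces have positive probability for every $\bb$, so the limit differs from $\Pi_r(\cdot|D^*)$ whenever $\Delta(r)>0$.
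\qed

\medskip
For the $\gamma$-synthetic posterior, assume (A1), and take $k\ge1$ and the single outlier $(1,\omega\bb)$, so that $n=k+1$.
Put $S(\bth)=\gamma\sum_{i\in\mathcal{K}}r_\gamma(y_i,\bq(\bx_i;\bth))\in(0,k]$.
The clean posterior, as defined by \citet{momozaki2023}, is proportional to $\pi S^{n/\gamma}$.
By bounded convergence, the full posterior tends to the one proportional to $\pi\,(S+\one\{\bb^\top\bbe<0\})^{n/\gamma}$.
The odds of $\bb^\top\bbe<0$ are thus multiplied by at least $(1+1/k)^{(k+1)/\gamma}\ge e^{1/\gamma}$.

\subsubsection{Proof of Theorem \ref{thm:impossible}}
\label{app:impossible}
(i) By invariance, $d_r(\be_y,\be_1)=\Delta(r)$ for all $y\ne1$, so $\mu(r)=\Delta(r)$.
If this were zero, $r$ would be trivial by Lemma \ref{lem:structure}.

(ii) Identify $\bq$ with $t=q_2\in(0,1)$. We recall the standard monotonicity argument for binary proper scores.
For $t<t'$ put $z_2=r(2,t')-r(2,t)$ and $z_1=r(1,t)-r(1,t')$.
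Propriety at $t$ and at $t'$ gives
\begin{equation*}
\frac{t}{1-t}z_2\le z_1\le\frac{t'}{1-t'}z_2 .
\end{equation*}
Hence $z_2\ge0$, and $z_2=0$ implies $z_1=0$.
So $r(2,\cdot)$ is nondecreasing and, as $r$ is nontrivial, not constant.
The limits $h_-$ and $h_+$ of $e^{r(2,t)}$ at $0$ and $1$ therefore satisfy $0\le h_-<h_+\le\infty$.

As $\omega$ increases, $\exp\{r(2,\bq(\omega\bb;\bth))\}$ increases to $h_+$ on $\{\bb^\top\bbe>0\}$ and decreases to $h_-$ on $\{\bb^\top\bbe<0\}$.
It is integrable under $\Pi_r(\cdot|D^*)$ because the full posterior is well defined.
By monotone convergence, the odds of $\bb^\top\bbe>0$ given $D$ tend to $h_+/h_-\in(1,\infty]$ times the odds given $D^*$.
The latter lie in $(0,\infty)$ because $\pi>0$, which proves the claim.
\qed

\subsubsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
Factor $h=h_{\rm end}h_{\rm mid}$ in \eqref{eq:basic} according to $\mathcal{L}_{\rm end}$ and $\mathcal{L}_{\rm mid}$.
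For $i\in\mathcal{L}_{\rm end}$, Proposition \ref{prop:score}(iii) gives $r_i\le0$, so $h_{\rm end}\le1$.
For $i\in\mathcal{L}_{\rm mid}$, propriety and $r_{RO}(\cdot,\be_1)=0$ give $r_i\le r_{RO}(y_i,\be_{y_i})=d_{RO}(\be_{y_i},\be_1)\le\mu$.
Using $|e^t-1|\le|t|e^{t_+}$, we obtain
\begin{equation}
\label{eq:hbound}
|h-1|\le|h_{\rm end}-1|+|h_{\rm mid}-1|\le\sum_{i\in\mathcal{L}_{\rm end}}|r_i|+e^{\mu\lm}\sum_{i\in\mathcal{L}_{\rm mid}}|r_i| .
\end{equation}
Since $|r_i|\le Ks(\bq(\bx_i;\bth))$, taking expectations proves \eqref{eq:bound}.
Lemma \ref{lem:vertex} with $F=s$ gives $\sup_{\|\bx\|\ge\omega}\bar s(\bx)\to0$, so the posterior is robust.

The score takes values in $[-B,c+1]$, so $\Lambda\le e^{(B+c+1)k}$.
Under (A2), applied with $\bb=\bx/\|\bx\|$, identity \eqref{eq:fubini} gives
\begin{equation*}
\bar s(\bx)\le\Lambda\int\bar\pi(\bde)\int_{\mathbb{R}}\{G(\delta_{M-1}-\|\bx\|t)-G(\delta_1-\|\bx\|t)\}\,dt\,d\bde=\frac{\Lambda A}{\|\bx\|}.
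\end{equation*}
This proves \eqref{eq:rate}.
\qed

\subsubsection{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}
In this proof $\mu$ denotes $\mu(r)$.
By Lemma \ref{lem:structure}, $\mu>0$ and we may assume that $r(\cdot,\be_1)=r(\cdot,\be_M)=0$.
Then $\mu=r(y,\be_y)$ for some $y$, which cannot be $1$ or $M$.
Put $\varphi_\omega(\bth)=r(y,\bq(\omega\bb;\bth))$.
This function is bounded, and $\E^*|\varphi_\omega|\to0$ by Lemma \ref{lem:vertex}.
The clean posterior has a continuous positive density.
So by Lemma \ref{lem:slab}, for each $\xi>0$ there is $b_\xi>0$ such that, for all large $\omega$,
\begin{equation}
\label{eq:mass}
\Pi_r(\varphi_\omega>\mu-\xi\,|D^*)\ge b_\xi/\omega .
\end{equation}

(i) The normalizing constant $Z_\omega=\E^*e^{\varphi_\omega}$ tends to one.
Comparing the two posteriors on the set $\{\varphi_\omega>\mu/2\}$ gives $\TV_r(D)\ge(e^{\mu/2}/Z_\omega-1)b_{\mu/2}/\omega$ for large $\omega$.

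(ii) Choose $\xi>0$ with $\liminf(\mu-2\xi)\ell/\log\omega>1$.
By \eqref{eq:mass}, $\E^*e^{\ell\varphi_\omega}\ge b_\xi e^{(\mu-\xi)\ell}/\omega$. Hence
\begin{equation*}
\Pi_r(\varphi_\omega\le\xi\,|D)\le b_\xi^{-1}\omega e^{-(\mu-2\xi)\ell}\to0,
\end{equation*}
whereas $\Pi_r(\varphi_\omega\le\xi\,|D^*)\to1$.
\qed

\subsection{Proofs of the theorems in Section \ref{sec:large}}
Write $r_{\bth}(y,\bx)=r_{RO}(y,\bq(\bx;\bth))$.
Let $P_{\bth}$ be the law of one unit under $\bth$ and the given covariate distribution, and let $\mathbb{P}_k$ be the empirical measure of $k$ independent units.

\begin{lem}
\label{lem:ulln}
For every $t>0$ there is a summable sequence $(\zeta_k)$ such that, for every law $P$ of the units,
$\Pr(\sup_{\bth\in\Theta}|\mathbb{P}_kr_{\bth}-Pr_{\bth}|\ge t)\le\zeta_k$.
\end{lem}
\begin{proof}
Let $\mathcal{A}$ be the class of sets $\{(y,\bx):y=m,\ \bx^\top\bbe\in I\}$, where $m$ is a category, $\bbe\in\mathbb{R}^p$ and $I$ is an interval.
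Each is determined by a category and at most two half-spaces, so $\mathcal{A}$ has finite Vapnik--Chervonenkis dimension $\nu$.
The Vapnik--Chervonenkis inequality \citep[Theorem 12.5 and Chapter 13]{devroye1996} states that $V_k=\sup_{F\in\mathcal{A}}|\mathbb{P}_k(F)-P(F)|$ satisfies
\begin{equation*}
\Pr(V_k>z)\le8(k+1)^\nu e^{-kz^2/32}\qquad\text{for all $P$ and $z>0$.}
\end{equation*}

Cut $[0,1]$ into $j$ intervals of equal length.
The $M-1$ functions $\eta\mapsto G(\delta_m-\eta)$ are monotone.
So $\mathbb{R}$ splits into at most $Mj$ intervals, on each of which all these functions vary by at most $1/j$.
By uniform continuity of $r_{RO}$, we can fix $j$ so that every $r_{\bth}$ is uniformly within $t/4$ of a linear combination of at most $M^2j$ indicators from $\mathcal{A}$, with coefficients bounded by $\sup|r_{RO}|$.
The supremum in the lemma is then at most $t/2+M^2j\sup|r_{RO}|\,V_k$.
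\end{proof}

\subsubsection{Proof of Theorem \ref{thm:many}}
\label{app:many}
Put $Q(\bth)=P_{\bth_0}(r_{\bth_0}-r_{\bth})=\E\,d_{RO}(\bq(\bm X;\bth_0),\bq(\bm X;\bth))$.

\emph{Step 1: $a(\rho)>0$.}
Suppose that $Q(\bth_j)\to0$ for some $\bth_j\notin U_\rho$.
Along a subsequence, $d_{RO}(\bq(\bx;\bth_0),\bq(\bx;\bth_j))\to0$ for almost every $\bx$.
By Proposition \ref{prop:score}(i), $d_{RO}(\bq(\bx;\bth_0),\cdot)$ is continuous on the compact set $\mathcal{S}$ and vanishes only at $\bq(\bx;\bth_0)$.
So $\bq(\bx;\bth_j)\to\bq(\bx;\bth_0)$ for these $\bx$.
Applying $G^{-1}$ to the cumulative sums gives $\delta_{jm}-\bx^\top\bbe_j\to\delta_{0m}-\bx^\top\bbe_0$ for $1\le m<M$.
A set of probability one contains $p+1$ affinely independent points, so $\bth_j\to\bth_0$. This is a contradiction.

\emph{Step 2: concentration.}
By Lemma \ref{lem:ulln} and the Borel--Cantelli lemma, almost surely $\mathbb{P}_k(r_{\bth}-r_{\bth_0})=-Q(\bth)+o(1)$ uniformly on $\Theta$.
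The function $Q$ is continuous by bounded convergence, and $Q(\bth_0)=0$.
So for each $\xi>0$ the set $\{Q<\xi\}$ has prior probability $\pi_\xi>0$, and
\begin{equation*}
\Pi_{RO}(\Theta\setminus U_\rho|D^*)\le\pi_\xi^{-1}\exp\{-k(a(\rho)-\xi)+o(k)\}.
\end{equation*}
As $\xi$ is arbitrary, the first assertion follows.

\emph{Step 3: the outliers.}
Assume (O1). On $U_\rho$ we have $|\bx_i^\top\bbe|\ge\omega_k$ for $i\in\mathcal{L}$ and $|\delta_m|\le R_\rho$ for $1\le m<M$.
Hence $s(\bq(\bx_i;\bth))\le\bar G(\omega_k-R_\rho)$ there.
By Proposition \ref{prop:score}(iii), on $U_\rho$,
\begin{equation*}
|\log h|\le\xi_k:=K'\ell\exp\Big\{-\frac{\kappa}{2\bar G(\omega_k-R_\rho)}\Big\},
\end{equation*}
and $\xi_k\to0$ because $\bar G(\omega_k-R_\rho)\log(2+\ell)\to0$.
On all of $\Theta$ we have $0<h\le e^{\mu\lm}$, so $|h-1|\le e^{\mu\lm}$.
By \eqref{eq:basic},
\begin{equation*}
\TV_{RO}(D)\le e^{\xi_k}-1+e^{\mu\lm}\,\Pi_{RO}(\Theta\setminus U_\rho|D^*).
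\end{equation*}
The last term tends to zero almost surely by Step 2, since $\limsup\mu\lm/k<a(\rho)$.
\qed

\subsubsection{Proof of Theorem \ref{thm:efficient}}
\label{app:efficient}
Write $N_k=N(\tilde\bth_k,(kJ)^{-1})$.
We use the Bernstein--von Mises theorem in the form of \citet[Theorem 10.1]{vaart1998}.
It gives $\|\Pi(\cdot|D^*)-N_k\|_{\TV}\to0$ in probability under three conditions:
\begin{itemize}
\item[(a)] the model is differentiable in quadratic mean at $\bth_0$, with nonsingular information;
\item[(b)] for every $\rho>0$ there are tests of $\bth_0$ against $\Theta\setminus U_\rho$ whose errors tend to zero, uniformly over the alternative;
\item[(c)] the prior has a density that is continuous and positive at $\bth_0$.
\end{itemize}

\emph{Step 1: the three conditions.}
Condition (c) is part of (A1).
The function $f(y|\bx;\bth)$ is positive and continuously differentiable, and $\mathcal{X}$ is compact.
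So $\sqrt f$ is continuously differentiable in $\bth$, and the information matrix is finite and continuous.
These two properties imply differentiability in quadratic mean \citep[Lemma 7.6]{vaart1998}.

Suppose that $\bm v^\top J\bm v=0$ for $\bm v=(\bm v_\beta,v_1,\ldots,v_{M-1})$.
Then the derivative of each cumulative probability in the direction $\bm v$ vanishes almost surely.
This derivative is $G'(\delta_{0m}-\bm X^\top\bbe_0)(v_m-\bm X^\top\bm v_\beta)$.
Since $G'>0$ and $\bm X$ is not concentrated on a hyperplane, $\bm v=\bm0$. This proves (a).

For (b), reject when $\sup_{\bth'}|\mathbb{P}_kr_{\bth'}-P_{\bth_0}r_{\bth'}|\ge a(\rho)/4$.
If $\bth\notin U_\rho$, then $P_{\bth}(r_{\bth}-r_{\bth_0})\ge0$ and $P_{\bth_0}(r_{\bth}-r_{\bth_0})\le-a(\rho)$.
So $\sup_{\bth'}|P_{\bth}r_{\bth'}-P_{\bth_0}r_{\bth'}|\ge a(\rho)/2$.
Lemma \ref{lem:ulln} with $t=a(\rho)/4$ now bounds both error probabilities by $\zeta_k$.

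\emph{Step 2: the clean posteriors.}
By \eqref{eq:tuning} and compactness of $\mathcal{X}$, there is $\rho'>0$ such that \eqref{eq:exact} applies to $\bq(\bx;\bth)$ for all $\bx\in\mathcal{X}$ and $\bth\in U_{\rho'}$.
Hence $\Pi_{RO}(\cdot|D^*)$ and $\Pi(\cdot|D^*)$ have the same conditional distribution given $U_{\rho'}$.
Both give $U_{\rho'}$ probability tending to one, by Theorem \ref{thm:many} and by Step 1.
So their distance tends to zero in probability, and so does $\|\Pi_{RO}(\cdot|D^*)-N_k\|_{\TV}$.

\emph{Step 3: the outliers.}
It remains to show that $\TV_{RO}(D)\to0$ in probability. Under (O1) this is Theorem \ref{thm:many}.
Assume (O2). By \eqref{eq:hbound} and $|h-1|\le e^{\mu\lm}$,
\begin{equation*}
|h-1|\le e^{\mu\lm}\Psi_k(\bth),\qquad\Psi_k(\bth)=\min\Big\{1,\;K\sum_{i\in\mathcal{L}}s(\bq(\bx_i;\bth))\Big\}.
\end{equation*}
Set $\Psi_k=1$ outside $\Theta$.
Since $0\le\Psi_k\le1$ and $\lm$ is bounded, by \eqref{eq:basic} and Step 2 it is enough to show that $\int\Psi_k\,dN_k\to0$ in probability.

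On $U_1$ we have $s(\bq(\bx_i;\bth))\le G(R_1-\bx_i^\top\bbe)-G(-R_1-\bx_i^\top\bbe)$.
Under $N_k$, the variable $\bx_i^\top\bbe$ is normal with variance at least $\lambda\|\bx_i\|^2/k$, where $\lambda$ is the least eigenvalue of $J^{-1}$.
Its density is therefore at most $\sqrt{k/\lambda}/\|\bx_i\|$.
By \eqref{eq:fubini},
\begin{equation*}
\int\Psi_k\,dN_k\le1-N_k(U_1)+2KR_1\sqrt{k/\lambda}\sum_{i\in\mathcal{L}}\|\bx_i\|^{-1},
\end{equation*}
which tends to zero in probability.
\qed

\end{document}
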